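# Self-consistent bootstrap shrinkage of a high-dimensional spectral density matrix: collapse, contagion across frequencies, and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weight with which a smoothed periodogram matrix is shrunk towards a diagonal autoregressive target can be estimated by the Time-Frequency Toggle bootstrap. We ask which spectrum this bootstrap should be drawn from. We consider linear processes with Lipschitz spectra, a common smoothing span, and a dimension that is at least proportional to the span and at most polynomial in the sample size. The size of the cross-spectra is taken to be at most of the order of the estimation noise. Drawing from the smoothed periodogram gives an inconsistent weight, whose limit we find. Drawing repeatedly from the shrinkage estimator erases the cross-spectra wherever the signal-to-noise ratio is below an explicit threshold. This collapse then travels along the frequency axis until it meets a second, strictly larger threshold. A change of the spectrum in one narrow band can therefore erase the estimated cross-spectra at every frequency. Finally, we give a square-root rule under which the iterated bootstrap recovers the optimal weight and the whole risk curve, uniformly over frequencies.

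**Keywords and phrases:** Bootstrap, high-dimensional time series, self-consistency, shrinkage estimation, spectral analysis, travelling fronts.

## 1. Introduction

When the dimension of a time series is comparable to the smoothing span, the smoothed periodogram matrix is noisy and often singular. Böhm and von Sachs [1], following Ledoit and Wolf [7], stabilized it by shrinkage towards a multiple of the identity. Fiecas and von Sachs [3] used a diagonal target made of univariate autoregressive (AR) fits. In order to preserve frequency resolution, they estimated the shrinkage weight with a multivariate version of the Time-Frequency Toggle (TFT) bootstrap of Kirch and Politis [6].

Their procedure has a curious feature. The bootstrap series are generated from the smoothed periodogram, which is the very estimator that shrinkage is meant to replace. It seems more coherent to generate them from the shrinkage estimator, recompute the weight, and repeat until the two agree. The goal of this work is to find out what such a self-consistent bootstrap does, and whether some other choice is better.

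The theory in [3] keeps the dimension fixed. At a frequency where the spectral matrix is not diagonal, the optimal and the estimated weight then both tend to zero, so that theory cannot separate these choices. We let the dimension grow at least as fast as the span, under the assumptions of Section 4, and obtain three results.

First, if $W$ is the optimal weight, the weight of [3] converges to $W/(1+\rho W)$, where $\rho\in(0,1)$ depends only on the kernel. For the Daniell kernel this limit never exceeds $3/5$.

Second, the self-consistent bootstrap errs in the other direction, and it does so nonlocally. It returns the bare diagonal target wherever $W>1/(5-\rho)$. The collapsed band then invades neighbouring frequencies at a positive speed, and stops only at a second sharp threshold. We prove that the two thresholds differ for every kernel considered. This is our main result.

Third, exactly one continuous rule for turning the current weight into a bootstrap spectrum makes the iteration consistent for all signal strengths. It shrinks the cross-spectra less than the estimator does.

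To our knowledge there is no earlier high-dimensional theory for bootstrap weights of spectral matrices. Consistent weights based on moment formulas are known [1, 7], and El Karoui and Purdom [2] showed that the bootstrap can fail for eigenvalues of large covariance matrices.

Several of our ingredients come from elsewhere. The scalar recursion behind the first threshold appears in Hemmerle's analysis of iterated ridge regression [5]. Shrinking by a square root in order to match a dispersion goes back to Louis [8]. Our moving barrier adapts a construction of Weinberger [11]. The area identity that bounds the second threshold is familiar from population dynamics [10] and coding theory [12]. Those area criteria concern a scalar function of a single convolution. The recursion produced by the bootstrap is not of this form, and it is random and only approximately monotone.

Section 2 describes the estimators and the three bootstrap schemes. Section 3 illustrates their behaviour. Section 4 states the theorems, and Section 5 discusses their scope. The proofs are in the Appendix.

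## 2. Shrinkage estimators and their bootstrap weights

### 2.1. The smoothed periodogram matrix

We observe a real, centred, stationary $P$-variate series $\mathbf X(t)$ for $t=1,\dots,T$. Its spectral density matrix is
$$\mathbf f(\omega)=\sum_h \mathbb E\{\mathbf X(t+h)\mathbf X(t)^\top\}e^{-2\pi i\omega h},\qquad \omega\in\mathbb R/\mathbb Z .$$
Let $\omega_k=k/T$ and $\mathbf d(\omega_k)=T^{-1/2}\sum_t\mathbf X(t)e^{-2\pi i\omega_kt}$. The kernel $K$ is an even probability density, supported on $[-\frac12,\frac12]$ and Lipschitz on that interval. For a span $M$, take weights $w_m\propto K(m/M)$ that sum to one, and put
$$\tilde{\mathbf f}(\omega_k)=\sum_m w_m\,\mathbf d(\omega_{k+m})\mathbf d(\omega_{k+m})^* .$$
Estimators at other frequencies are read at the nearest Fourier frequency. The kernel enters our results through
$$\kappa=\int K^2,\qquad r=\frac{K*K}{\kappa},\qquad \rho=\frac1\kappa\int (K*K)^2\in(0,1).$$
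The Daniell (uniform) kernel has $\kappa=1$ and $\rho=2/3$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product, and $\mathbf A^\circ$ for the matrix $\mathbf A$ with its diagonal set to zero. Define
$$V(\omega)=\frac{\kappa\{\operatorname{tr}\mathbf f(\omega)\}^2}{M},\qquad s_T(\omega)=\frac{\|\mathbf f^\circ(\omega)\|^2}{V(\omega)} .$$
As we shall see, $V$ is the total variance of $\tilde{\mathbf f}$ to first order. Thus $s_T$ is the signal-to-noise ratio of the cross-spectra.

### 2.2. The shrinkage estimator

The target $\hat{\mathbf D}(\omega)$ is diagonal. Its $j$-th entry is the spectrum of the Yule–Walker AR($p$) fit to the $j$-th series, capped at $T$ so that its moments are finite. The shrinkage estimator is
$$\hat{\mathbf f}_W=W\hat{\mathbf D}+(1-W)\tilde{\mathbf f}.$$
The optimal weight in [3] is
$$W^{\rm opt}(\omega)=\frac{\operatorname{var}\tilde{\mathbf f}(\omega)-\operatorname{Re}\operatorname{cov}\{\tilde{\mathbf f}(\omega),\hat{\mathbf D}(\omega)\}}{\mathbb E\|\tilde{\mathbf f}(\omega)-\hat{\mathbf D}(\omega)\|^2},\tag{1}$$
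where variances and covariances are summed over entries.

### 2.3. The TFT bootstrap from a general pilot

Let $v$ be an even function on the Fourier frequencies with values in $[0,1]$. We define a weight function $\mathcal B[v]$ as follows.

1. Form the positive semidefinite pilot spectrum $\mathbf g=v\tilde{\mathbf f}+(1-v)\hat{\mathbf D}$.
2. For $0\le k\le T/2$, draw independent centred normal vectors $\mathbf d^+(\omega_k)$ with covariance $\mathbf g(\omega_k)$. They are real if $\omega_k\in\{0,\frac12\}$ and circular complex otherwise. Put $\mathbf d^+(-\omega_k)=\overline{\mathbf d^+(\omega_k)}$.
3. Invert the Fourier transform to obtain a series $\mathbf X^+$, and compute $\tilde{\mathbf f}^+$ and $\hat{\mathbf D}^+$ from it with the same $K$, $M$ and $p$.
4. Evaluate (1) with the exact bootstrap moments of $(\tilde{\mathbf f}^+,\hat{\mathbf D}^+)$, and clip the result to $[0,1]$.

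We compare three schemes. The *one-pass* weight $\hat W_1=\mathcal B[1]$ is the proposal of [3]. The *self-consistent* scheme draws from the current shrinkage estimator:
$$\hat W_0=0,\qquad \hat W_{t+1}=\mathcal B[1-\hat W_t].\tag{2}$$
The *square-root* scheme is
$$\check W_0=0,\qquad \check W_{t+1}=\mathcal B[\varphi(1-\check W_t)],\qquad \varphi(u)=\Big\{\frac{u}{u+\rho(1-u)}\Big\}^{1/2}.\tag{3}$$

## 3. An illustration

Table 1 evaluates the limits in Section 4 for the Daniell kernel and a signal-to-noise ratio $s$ that is constant over frequencies. This range of $s$ is relevant in practice. In Table 1 of [3], the integrated squared bias of the diagonal target is between about $0.25$ and $4.3$ times the integrated variance of the smoothed periodogram.

TABLE 1. *Limiting weights, with the limiting loss $\|\hat{\mathbf f}_W-\mathbf f\|^2/V$ in parentheses.*

| $s$ | Optimal and square-root | One-pass | Self-consistent |
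|---|---|---|---|
| 0 | 1 (0) | 0.600 (0.160) | 1 (0) |
| 0.25 | 0.800 (0.200) | 0.522 (0.297) | 1 (0.250) |
| 1 | 0.500 (0.500) | 0.375 (0.531) | 1 (1) |
| 3 | 0.250 (0.750) | 0.214 (0.755) | 1 (3) |
| 6 | 0.143 (0.857) | 0.130 (0.858) | 0.184 (0.869) |

To see the nonlocal effect, take $P/2$ independent bivariate Gaussian series with unit autospectra and a real, even, Lipschitz cross-spectrum $c(\omega)$. If $P/M\to1/5$, then $s=5c^2$.

For $c^2\equiv0.7$, the self-consistent weight converges to $0.4$ at every frequency, and the loss is $0.92\,V$. Now let $c^2$ dip to $0.6$ inside a fixed pair of bands around $\pm\omega_0$, however narrow, and leave it unchanged elsewhere. After a number of iterations of order $T/M$, the weight tends to one at *every* frequency. Outside the bands the spectrum has not changed, but the loss has become $3.5\,V$.

## 4. Theoretical behaviour of the bootstrap weights

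All limits are taken as $T\to\infty$, and $\eta\in(0,1)$ is fixed. The process may depend on $T$.

**(A1)** $\mathbf X(t)=\sum_{h\in\mathbb Z}\mathbf A_h\boldsymbol\xi(t-h)$ with $\sum_h\|\mathbf A_h\|^2<\infty$. The coordinates of all the $\boldsymbol\xi(t)$ are independent draws from one fixed law. This law has a density, mean zero, variance one and finite moments of all orders.

**(A2)** $T^\eta\le M\le T^{1-\eta}$ and $\eta M\le P\le T^{1/\eta}$. The AR order satisfies $p\to\infty$ and $p=T^{o(1)}$.

**(A3)** Each $f_{jj}$ takes values in $[\eta,1/\eta]$ and has Lipschitz constant at most $1/\eta$. In the Hilbert–Schmidt norm, $\sqrt M\,\mathbf f^\circ/P$ is bounded by $1/\eta$ and has Lipschitz constant at most $1/\eta$.

**(A4)** $s_T$ converges uniformly to a function $s$.

Neither Gaussian data nor a well-conditioned $\mathbf f$ is required. By (A3), assumption (A4) always holds along a subsequence, and $s$ is continuous.

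We begin with a single pass.

**Theorem 4.1.** *Under (A1)–(A4), uniformly over the Fourier frequencies,*
$$W^{\rm opt}=\frac1{1+s}+o(1),\qquad \hat W_1=\frac1{1+s+\rho}+o_p(1).$$
*Moreover, uniformly over the Fourier frequencies and over $W\in[0,1]$,*
$$\|\hat{\mathbf f}_W-\mathbf f\|^2=V\{(1-W)^2+sW^2+o_p(1)\}.\tag{4}$$

The bootstrap mistakes the noise in $\tilde{\mathbf f}$ for signal, and a fraction $\rho$ of that noise survives the second smoothing. By (4), the limiting loss of the one-pass estimator is $1+\rho^2/\{s(1+s+\rho)^2\}$ times the optimal one. For the Daniell kernel it exceeds the loss of the target alone whenever $s<1/3$.

We now iterate. Put
$$a(\omega)=s(\omega)+\rho,\qquad W^{\rm sc}(a)=\tfrac12\big(1-\sqrt{1-4/a}\,\big)\quad(a>4).$$

**Theorem 4.2.** *Assume (A1)–(A4), fix $\omega$, and let $t=t_T\to\infty$. All limits below are in probability.*

*(1) If $a(\omega)<4$, then $\hat W_t(\omega)\to1$. If $a(\omega)>4$ and $t=o(T/M)$, then $\hat W_t(\omega)\to W^{\rm sc}(a(\omega))$.*

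*(2) There is a constant $a_c$, depending only on $K$ and satisfying*
$$4.2\le a_c\le4.75,$$
*with the following two properties.*

* *Call $\omega$ **exposed** if it lies in a closed arc on which $\max a<a_c$ and $\min a<4$. In this case there is a $C<\infty$ such that $\hat W_t(\omega)\to1$ whenever $t\ge CT/M$.*
* *Call $\omega$ **sheltered** if $a>4$ on the whole circle, or if $\omega$ lies in a closed arc, possibly a single point, on which $a>4$ and at whose endpoints $a>a_c$. In this case $\hat W_t(\omega)\to W^{\rm sc}(a(\omega))$ for every $t\to\infty$.*

*The conclusions $\hat W_t(\omega)\to1$ hold for all starting weights. In particular, they hold for every solution of $W=\mathcal B[1-W]$.*

Suppose that $4$ is not a local minimum value of $a$ and that $a_c$ is not a local maximum value. Then every frequency with $a(\omega)\ne a_c$ is either exposed or sheltered, and the theorem gives a complete description. The cross-spectra are erased on exactly those connected components of $\{a<a_c\}$ that meet $\{a<4\}$.

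At an exposed frequency with $a(\omega)>4$, the iteration first appears to converge to $W^{\rm sc}$, and only later jumps to one. Parts (1) and (2) together show that the waiting time has exact order $T/M$.

The last theorem shows that a correct bootstrap world exists between the two natural ones.

**Theorem 4.3.** *Under (A1)–(A4), for every $t=t_T\to\infty$,*
$$\max_k|\check W_t(\omega_k)-W^{\rm opt}(\omega_k)|\to0\quad\text{in probability.}$$
*In the bootstrap world with $v=\varphi(1-\check W_t)$, uniformly over the Fourier frequencies and over $W\in[0,1]$,*
$$\mathbb E^+\big\|W\hat{\mathbf D}^++(1-W)\tilde{\mathbf f}^+-\mathbb E^+\tilde{\mathbf f}^+\big\|^2=V\{(1-W)^2+sW^2+o_p(1)\}.$$
*No other continuous $\varphi:[0,1]\to[0,1]$ makes scheme (3) consistent in this sense for every constant $s\ge0$.*

Thus the square-root world reproduces the whole curve (4). If only the weight is wanted, no iteration is needed: by Theorem 4.1, $\min\{1,\hat W_1/(1-\rho\hat W_1)\}$ is uniformly consistent.

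## 5. Discussion

A good estimate of the spectrum need not be a good spectrum to bootstrap from. The smoothed periodogram overstates the distance to the target, and the shrinkage estimator understates it. Because the bootstrap smooths a pilot that has already been smoothed, each iteration also couples neighbouring frequencies. Under (2) the collapsed state is stable, and this coupling lets it spread. Under (3) it is unstable wherever $s>0$. Franke and Härdle [4] also needed a pilot that differs from the estimator, in their case to reproduce the smoothing bias.

Our results have several limits. We used a common span, a deterministic AR order and exact bootstrap moments. The simulations in [3] used series-specific spans, orders chosen by BIC and a pre-regularized pilot, and our theorems do not cover that implementation. The error in Theorem 4.3 is $o(V)$, which does not give a loss ratio tending to one where $s=0$. Finally, $a_c$ is characterized by (9) below and bounded, but we have no closed form for it.

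## Appendix: Proofs

Constants $C,c>0$ do not depend on $T$. By (A2) and (A3), $V\asymp P^2/M$, $P=O(V)$ and
$$\Lambda:=\sup_\omega\|\mathbf f(\omega)\|_{\rm op}\le C\sqrt V .$$

### A.1. Reduction to a deterministic recursion

We use two facts about a polynomial $F$ of degree at most four in the innovations:
$$\operatorname{var}F\le C\,\mathbb E|\nabla F|^2,\qquad \|F\|_{L^q}\le C_q\|F\|_{L^2}\quad(2\le q<\infty).\tag{5}$$
In one variable both follow from the equivalence of norms on a finite-dimensional space, since the innovations have a density. The first extends to many variables by the Efron–Stein inequality. The second gives one-variable hypercontractivity, which tensorizes [9, Chapters 9–10]. Both extend to infinitely many variables by truncating the filter.

By (5) and Markov's inequality, any polynomial number of such statistics are, simultaneously, within $T^\epsilon$ standard deviations of their means. For any fixed $\epsilon,A>0$, this fails with probability $O(T^{-A})$.

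**Lemma A.1.** *With probability tending to one, uniformly in $k$, $j$ and $|m|,|m'|\le M/2$,*
$$\langle\tilde{\mathbf f}^\circ(\omega_{k+m}),\tilde{\mathbf f}^\circ(\omega_{k+m'})\rangle=V(\omega_k)\big\{s(\omega_k)+r\big(\tfrac{m-m'}M\big)+o(1)\big\},$$
$$\langle\tilde{\mathbf f}^\circ(\omega_k),\mathbf f^\circ(\omega_k)\rangle=V(\omega_k)\{s(\omega_k)+o(1)\},\qquad |\tilde f_{jj}(\omega_k)-f_{jj}(\omega_k)|\le T^{-c}.$$
*The first two expansions also hold for the expectations.*

**Proof.** Let $X$ be the $P\times T$ data matrix, with rows $x_j$, and let $e_k=T^{-1/2}(e^{-2\pi i\omega_kt})_{t\le T}$. Then $\tilde{\mathbf f}(\omega_k)=XQ_kX^\top$, where $Q_k=\sum_mw_me_{k+m}e_{k+m}^*$. This matrix is positive semidefinite, has trace one, and satisfies $\|Q_k\|_{\rm op},\|Q_k\|^2\le C/M$. Write $Q=Q_{k+m}$, $Q'=Q_{k+m'}$ and $\Sigma_{jl}=\mathbb E\,x_j^\top x_l$, and put $\delta=M/T+T^{-1/2}$.

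The Fejér kernel $F_T$ has second moment $O(1/T)$. A Toeplitz matrix $\Sigma$ with symbol $\sigma$ satisfies $|\Sigma e_k|^2\le\int|\sigma(\omega)|^2F_T(\omega+\omega_k)\,d\omega$. Hence (A3) gives
$$\|\mathbb E\tilde{\mathbf f}^\circ(\omega_{k+m})-\mathbf f^\circ(\omega_k)\|\le C\delta\sqrt V,\qquad \|(\Sigma_{jj}-f_{jj}(\omega_k)I)Q\|\le C\delta M^{-1/2}.$$
Similarly, $\mathbb E\tilde f_{jj}=f_{jj}+O(\delta)$.

*Means.* Write $X=\sum_\nu\xi_\nu B_\nu$, where $\nu$ runs over the scalar innovations. The covariance of $x_jQx_l^\top$ and $x_jQ'x_l^\top$ equals
$$\operatorname{tr}(Q\Sigma_{ll}Q'\Sigma_{jj})+\operatorname{tr}(Q\Sigma_{lj}\overline{Q'}\Sigma_{lj})+\operatorname{cum}_4(\xi)\sum_\nu(B_\nu QB_\nu^\top)_{jl}\overline{(B_\nu Q'B_\nu^\top)_{jl}} .$$
We sum each of the three terms over $j\ne l$.

* The first is $f_{jj}f_{ll}\operatorname{tr}(QQ')+O(\delta/M)$, and $\operatorname{tr}(QQ')=\kappa M^{-1}\{r(\frac{m-m'}M)+O(1/M)\}$. Its sum is $V\{r(\frac{m-m'}M)+o(1)\}$.
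* The second is at most $\|\Sigma_{lj}Q\|\,\|\Sigma_{lj}\overline{Q'}\|$ in modulus. Its sum is $O(M^{-1}\sup\|\mathbf f^\circ\|^2)=O(V/M)$.
* The sum of the third is at most $C\sum_\nu\operatorname{tr}(B_\nu QB_\nu^\top)\operatorname{tr}(B_\nu Q'B_\nu^\top)$. The first factors add up to $\mathbb E\operatorname{tr}\tilde{\mathbf f}=O(P)$. Each second factor is at most $C\Lambda/M$, because $\|B_\nu\|^2\le\Lambda$. The total is $O(V/\sqrt M)$.

This proves the expansions of the expectations. It also shows that $\mathbb E\|\tilde{\mathbf f}\|^2=O(V)$.

*Fluctuations.* For a fixed Hermitian $H$, the gradient of $\operatorname{tr}(HXQX^\top)$ in $X$ is $2\operatorname{Re}(HXQ)$, and
$$\|HXQ\|^2\le\|H\|^2\,\|Q\|_{\rm op}\,\|XQX^\top\|.$$
The linear map $\boldsymbol\xi\mapsto X$ has squared norm at most $\Lambda$. By the product rule and (5), each of the two inner products in the lemma has variance at most $C\Lambda V^{3/2}/M\le CV^2/M$. The map $\boldsymbol\xi\mapsto x_j$ has bounded norm, so $\operatorname{var}\tilde f_{jj}\le C\|Q\|^2\le C/M$. The remark after (5) completes the proof. ∎

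The next lemma controls the AR fits in both worlds. Let $\Gamma_p(g)$ be the Toeplitz matrix of order $p+1$ with symbol $g$, and let $\mathbf e_0$ be the first unit vector. The Yule–Walker spectrum computed from an autocovariance matrix $\hat\Gamma$ is $D=b_0/|b(z)|^2$, where $b=\hat\Gamma^{-1}\mathbf e_0$, $b(z)=\sum_kb_kz^k$ and $z=e^{-2\pi i\omega}$.

**Lemma A.2.** *Let $f$ be an autospectrum as in (A3). Let $g\ge\eta/2$ be even and bounded, with $\|g-f\|_{L^2}\le C_0/p$, and suppose that $\|\hat\Gamma-\Gamma_p(g)\|_{\rm op}\le1/p$. Then, for large $p$ and with $C=C(\eta,C_0)$,*
$$\|D-f\|_{L^2}\le C/p,\qquad\|D-f\|_\infty\le Cp^{-1/2},\qquad\|D'\|_\infty\le Cp .$$

**Proof.** Write $\log f=\sum_kc_kz^k$ and $\beta(z)=\exp(-\sum_{k\ge0}c_kz^k)=\sum_{k\ge0}\beta_kz^k$. Then $f=\beta_0/|\beta|^2$, and the projection of $f\beta$ on the nonnegative powers of $z$ is $1$. Since $\sum k^2c_k^2\le C$, the function $|\beta|$ is bounded above and away from zero, and $\sum k^2\beta_k^2\le C$.

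The truncation $\beta^{(p)}$ at degree $p$ is therefore within $C/p$ of $\beta$ in $L^2$, and within $Cp^{-1/2}$ uniformly. It follows that
$$|\hat\Gamma\beta^{(p)}-\mathbf e_0|\le C/p+\|(g-f)\beta^{(p)}\|_{L^2}+\|f(\beta^{(p)}-\beta)\|_{L^2}\le C/p .$$
As $\hat\Gamma\succeq(\eta/4)I$, we obtain $|b-\beta^{(p)}|\le C/p$. Hence $\|b-\beta\|_{L^2}\le C/p$ and $\|b-\beta\|_\infty\le Cp^{-1/2}$. This gives the first two claims, and Bernstein's inequality for $b$ gives the third. ∎

The sample autocovariances up to lag $p$ have bias $O(p/T)$ and, by (5), variance $O(1/T)$. So Lemma A.2 applies with $g=f_{jj}$ to all the $\hat D_{jj}$, outside an event of probability $O(T^{-3})$. Because of the cap at $T$, we also have $\max_j\mathbb E\|\hat D_{jj}-f_{jj}\|_\infty^2\to0$.

For $a\ge\rho$ and a measurable $v:\mathbb R\to[0,1]$, define
$$q_a[v](x)=\iint v(x-y)\,v(x-z)\,K(y)K(z)\{a-\rho+r(y-z)\}\,dy\,dz,\qquad \Phi_a[v]=\frac{q_a[v]}{1+q_a[v]} .$$
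We identify a function on the Fourier frequencies with the step function on $\mathbb R$ that takes its value at $\omega_k$ on the cell of length $1/M$ centred at $k/M$. This step function has period $L=T/M$.

**Lemma A.3.** *There are numbers $\epsilon_T\to0$ such that, with probability tending to one, for all $v$ as in Section 2.3 and all $x$,*
$$\big|1-\mathcal B[v](x)-\Phi_{a(x/L)}[v](x)\big|\le\epsilon_T .\tag{6}$$

**Proof.** We work on the event where Lemma A.1 holds and Lemma A.2 applies to all the $\hat D_{jj}$. Every estimate below is uniform in $v$. On this event, $g_{jj}=f_{jj}+o(1)$ uniformly.

*Off-diagonal entries.* We have
$$\mathbb E^+\tilde{\mathbf f}^{+\circ}(\omega_k)=\sum_mw_m\,v(\omega_{k+m})\,\tilde{\mathbf f}^\circ(\omega_{k+m}).$$
By Lemma A.1, its squared norm is $V\{q_{a(\omega_k)}[v](k/M)+o(1)\}$. Replacing the sums by integrals, or moving $x$ within its cell, costs $O(1/M)$, because $K$ has bounded variation and $r$ is Lipschitz.

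By Isserlis' formula, the total bootstrap variance of these entries is
$$\sum_mw_m^2\sum_{j\ne l}g_{jj}(\omega_{k+m})\,g_{ll}(\omega_{k+m})=V\{1+o(1)\},$$
plus a term from pairs of conjugate frequencies. That term is at most $CM^{-1}\max\|\mathbf g^\circ\|^2=O(V/M)$.

*Diagonal entries.* Clearly $\mathbb E^+(\tilde f^+_{jj}-f_{jj})^2=o(1)$. For the AR fit, extend $g_{jj}$ to a step function $g$ on the circle. The bounds for $\tilde f_{jj}$ and $\hat D_{jj}$, including the one on the derivative, give $\|g-f_{jj}\|_{L^2}\le C/p$.

The $j$-th bootstrap series is Gaussian with a bounded covariance operator. Up to lag $p$, its sample autocovariances have variance $O(1/T)$, and their means are within $O(p/T)$ of the Fourier coefficients of $g$. Thus Lemma A.2 applies with bootstrap probability $1-O(T^{-3})$, and $\mathbb E^+\|\hat D^+_{jj}-f_{jj}\|_\infty^2=o(1)$.

The diagonal therefore contributes $o(P)=o(V)$ to every moment in (1). The bootstrap numerator is $V\{1+o(1)\}$, and the denominator is $V\{1+q_a[v]+o(1)\}$. ∎

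**Proof of Theorem 4.1.** The diagonal contributes $o(V)$ to (1), and $o_p(V)$ to the loss. By Lemma A.1, the off-diagonal part of $\tilde{\mathbf f}$ has total variance $V\{1+o(1)\}$ and expected squared norm $V\{1+s+o(1)\}$. This gives the limit of $W^{\rm opt}$. Since $q_a[1]=a$, the limit of $\hat W_1$ follows from (6). Expanding $\|(1-W)\tilde{\mathbf f}^\circ-\mathbf f^\circ\|^2$ with Lemma A.1 gives (4). ∎

### A.2. Barriers

The map $\Phi_a$ is increasing in $v$ and in $a$, and it commutes with translations and reflections. The value $\Phi_a[v](x)$ depends only on $v$ on $[x-\frac12,x+\frac12]$, and it is Lipschitz in $x$, uniformly in $v$. On constants, $\Phi_a$ acts as
$$h_a(u)=\frac{au^2}{1+au^2}.$$
For $a<4$, all iterates of $h_a$ tend to $0$. For $a>4$, there are two further fixed points $u_\pm(a)=\frac12(1\pm\sqrt{1-4/a})$. We have $h_a(u)>u$ exactly between them, and iterates started above $u_-$ tend to $u_+$.

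Put $\theta=1/10$. For $a\le5$,
$$h_a(u)\le u/2\quad\text{on }[0,\theta].\tag{7}$$

The function $r$ is even and positive definite, and $0\le r\le1$. Hence $q_a[\cdot](x)^{1/2}$ is a seminorm that is monotone on nonnegative functions. Moreover, $K(y)K(z)\{a-\rho+r(y-z)\}/a$ is a probability density. Its two marginals equal the same even density $J$, supported on $[-\frac12,\frac12]$. The Cauchy–Schwarz inequality against the constant function, and the bound $2bb'\le b^2+b'^2$, give
$$a\,(J*v)^2\le q_a[v]\le a\,J*(v^2).\tag{8}$$

Call $v:\mathbb R\to[0,1]$ a *front* if it is nondecreasing and $v(-\infty)=0<v(\infty)$. The second threshold is
$$a_c=\inf\{a\ge\rho:\ v\le\Phi_a[v]\text{ for some front }v\}.\tag{9}$$

**Lemma A.4 (moving barrier).** *Let $\rho\le a<a_c$ and $a\le5$. There are $\delta>0$, an integer $N$ and a nondecreasing $U:\mathbb R\to[\delta,1]$ with the following properties. We have $U\le\theta$ on $(-\infty,0]$. On $[N,\infty)$, $U$ equals a constant that is at least $h_a^N(1)+\delta$. For all $x$,*
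$$\Phi_a[U](x+\delta)+\delta\le U(x).$$

**Proof.** For $0<\delta\le\theta/2$, put $\Psi[v](x)=\Phi_a[v](x+\delta)+\delta$, which is less than one. Let $v_0$ equal $\theta$ on $(-\infty,0]$ and $1$ elsewhere, and let
$$v_{n+1}=\min(v_0,\Psi[v_n]).$$
The $v_n$ are at least $\delta$, nondecreasing in $x$ and nonincreasing in $n$. For $n\ge1$, $v_n$ is constant on $[n,\infty)$, with a value of at least $h_a^n(1)+\delta$.

Suppose that $v_N(1)\le\theta$ for some $\delta$ and $N$. By (7), $\Psi[v_N]\le h_a(\theta)+\delta\le\theta$ on $(-\infty,0]$. Therefore $\Psi[v_N]\le v_0$, so that $\Psi[v_N]=v_{N+1}\le v_N$. We may then take $U=v_N$.

Otherwise, for every $\delta$, the limit $v^\delta=\lim_nv_n$ satisfies $v^\delta(0)\le\theta\le v^\delta(1)$ and $v^\delta\le\Psi[v^\delta]$. By Helly's theorem, $v^\delta$ converges pointwise along some sequence $\delta\to0$. The limit $v$ is nondecreasing, and satisfies $v(0)\le\theta\le v(1)$ and $v\le\Phi_a[v]$. Its limit $c$ at $-\infty$ satisfies $c\le\theta$ and $c\le h_a(c)$, so $c=0$ by (7). Thus $v$ is a front, which contradicts $a<a_c$. ∎

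**Lemma A.5 (standing barrier).** *Let $a>a_c$. There are $\delta>0$ and a compactly supported $R:\mathbb R\to[0,1]$, with $R(0)=\max R>0$, such that $\Phi_a[R]\ge R+\delta$ on $\{R>0\}$.*

**Proof.** Take $a_1\in(a_c,a)$ and a front $v\le\Phi_{a_1}[v]$. We have
$$q_a[v]=q_{a_1}[v]+(a-a_1)(K*v)^2,\qquad q_{a_1}[v]\le(a_1+1)(K*v)^2 .$$
Hence $q_a[v]^{1/2}\ge(1+\gamma)\,q_{a_1}[v]^{1/2}$ for some $\gamma>0$. Also $q_{a_1}[v]\ge v$.

Choose $0<\delta<v(\infty)/2$ with $\gamma\sqrt\delta\ge2\delta\sqrt a$. Translate $v$ so that $v(-\frac12)\ge v(\infty)-\delta$, and set
$$R(x)=\{v(-|x|)-\delta\}_+ .$$
Then $R+2\delta\ge v$ on $(-\infty,\frac12]$. If $x\le0$ and $R(x)>0$, then $v(x)>\delta$, and the triangle inequality gives
$$q_a[R](x)^{1/2}\ge q_a[v](x)^{1/2}-2\delta\sqrt a\ge q_{a_1}[v](x)^{1/2}+\gamma\sqrt\delta-2\delta\sqrt a\ge q_{a_1}[v](x)^{1/2}.$$
So $\Phi_a[R](x)\ge v(x)=R(x)+\delta$. The case $x>0$ follows by reflection. ∎

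**Lemma A.6.** $4.2\le a_c\le4.75$.

**Proof.** Let $z$ be nondecreasing and bounded, with limits $c_-$ and $c_+$. Then
$$\int z\,(J*z)'\,dx=\tfrac12(c_+^2-c_-^2).\tag{10}$$
Indeed, with $\bar J(t)=\int_t^\infty J$, the left side is $c_-(c_+-c_-)+\iint\bar J(y-y')\,dz(y)\,dz(y')$, and $\bar J(t)+\bar J(-t)=1$.

*Lower bound.* Suppose that a front satisfies $v\le\Phi_a[v]$ with $a=4.2$. By (8), $z=v^2$ satisfies $z\le G(J*z)$, where $G(y)=\{ay/(1+ay)\}^2$. Multiply by $(J*z)'\ge0$ and integrate. By (10), $c_+^2/2\le\int_0^{c_+}G$. With $y=ac_+>0$, this reads
$$H(y):=y+\frac y{1+y}-2\log(1+y)-\frac{y^2}{2a}\ge0 .$$
However, $H(0)=0$ and $H$ decreases initially. Its only local maximum on $(0,\infty)$ is at $y=1.1+\sqrt{0.21}$, where $H=-0.00035\ldots$. This is a contradiction.

*Upper bound.* Suppose that $a_c>a=4.75$, and take $U$ from Lemma A.4. By (8) and monotonicity, $h_a(J*U)\le U$. Hence $z=\min(U,u_+)$ satisfies $h_a(J*z)\le z$, with $c_-\le\theta$ and $c_+=u_+$. Now (10) gives $\int_{c_-}^{u_+}\{h_a(u)-u\}\,du\le0$, and by (7) we may lower the limit $c_-$ to $0$. But
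$$\int_0^{u_+}\{h_a(u)-u\}\,du=u_+-\frac{\arctan(\sqrt a\,u_+)}{\sqrt a}-\frac{u_+^2}2=0.0004\ldots>0 .\qquad∎$$

### A.3. The iterated schemes

From now on we work on the event of Lemma A.3, with $T$ large. The arguments are deterministic on this event, and all errors are uniform in the iteration number.

**Proof of Theorem 4.2.** Put $u_t=1-\hat W_t$. Applying (6) $n$ times gives the following comparison. For fixed $n$, and with $a=a(x/L)$,
$$c\le u_t\le c'\text{ on }[x-n,x+n]\quad\Longrightarrow\quad h_a^n(c)-o(1)\le u_{t+n}(x)\le h_a^n(c')+o(1).\tag{11}$$

*Step 1: part (1).* If $a(\omega)<4$, apply (11) with $c'=1$ and let $n\to\infty$.

If $a(\omega)>4$, then $h_a(\frac12)-\frac12$ is bounded away from zero on some interval $[\omega-\tau,\omega+\tau]$. By (6) and induction, $u_t\ge\frac12$ on $\{x:|x-\omega L|\le\tau L-t\}$. For $t=o(L)$, we may apply (11) at time $t-n$ with $c=\frac12$ and $c'=1$. Letting $n\to\infty$ gives $u_t(\omega L)\to u_+=1-W^{\rm sc}$.

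*Step 2: sheltered frequencies.* Let $e$ be a frequency with $a(e)>a_c$. Take $a'\in(a_c,a(e))$ and the barrier $R$ of Lemma A.5 for $a'$. Choose $\tau>0$ with $a\ge a'$ on $[e-3\tau,e+3\tau]$.

For $|x_0-eL|\le2\tau L$, induction with (6) and $\epsilon_T\le\delta$ gives $u_t\ge R(\cdot-x_0)$ for all $t$. Hence $u_t\ge c:=R(0)$ on $\{|x-eL|\le2\tau L\}$. Since $h_{a'}(c)\ge\Phi_{a'}[R](0)>c$, we have $c>u_-(a')$.

Choose $n$ with $h_{a'}^n(c)>\frac12$. By (11), $u_t\ge\frac12$ on $\{|x-eL|\le\tau L\}$ for $t\ge n$. The same holds for $t<n$, because $u_0=1$.

Apply this at both endpoints of the sheltering arc. On the arc itself, $h_a(\frac12)-\frac12$ is bounded away from zero. Induction therefore gives $u_t\ge\frac12$ for all $t$ on a neighbourhood of the arc. If $a>4$ on the whole circle, the induction needs no endpoints. The limit $u_+$ follows from (11), as in Step 1.

*Step 3: exposed frequencies.* By reflection, we may assume that there is an $\omega_0\le\omega$ with $a(\omega_0)<4$ and $a<a_c$ on $[\omega_0,\omega]$. Choose $a_1<a_c$ and $\tau>0$ such that $a\le a_1$ on $I=[\omega_0-\tau,\omega+2\tau]$ and $a<4$ on $I_0=[\omega_0-\tau,\omega_0]$. Take $U$, $\delta$ and $N$ from Lemma A.4 for $a_1$.

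By (11) with $c'=1$, there is a fixed $n_0$ such that, for all $t\ge n_0$,
$$u_t\le\delta\ \text{ on }LI_0,\qquad u_t\le U(\infty)\ \text{ on }LI .\tag{12}$$
Fix any $t_0\ge n_0$, and put $x_k=\omega_0L-N+k\delta$. Let $k^*$ be the largest $k$ with $x_k+N\le(\omega+2\tau)L-1$. We claim that
$$u_{t_0+k}(x)\le U(x-x_k)\qquad(x\in LI,\ 0\le k\le k^*).$$
By (12), this holds whenever $x\le\omega_0L$ or $x\ge x_k+N$. That covers the case $k=0$. For the remaining $x$ at step $k+1$, the window $[x-\frac12,x+\frac12]$ lies in $LI$. The induction hypothesis, (6) and Lemma A.4 then give
$$u_{t_0+k+1}(x)\le\Phi_{a_1}[U](x-x_k)+\delta\le U(x-x_{k+1}),$$
which proves the claim.

Now $k^*=O(L)$ and $x_{k^*}\ge(\omega+\tau)L$. Since $t_0$ was arbitrary, $u_t\le\theta$ on $L[\omega_0-\tau,\omega+\tau]$ for every $t\ge n_0+k^*$. By (11) and (7), $u_{t+n}(\omega L)\le2^{-n}\theta+o(1)$ for each fixed $n$. This proves the collapse for $t\ge CL$.

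None of the upper bounds used the value of $u_0$. They therefore hold for all starting weights. Lemma A.6 supplies the bounds on $a_c$. ∎

**Proof of Theorem 4.3.** Put $u_t=1-\check W_t$. The function $\varphi$ is continuous and increasing, so (11) holds with $h_a$ replaced by
$$\chi_s(u)=h_{s+\rho}(\varphi(u))=\frac{(s+\rho)u}{\rho+(1+s)u}.$$
For every $c\in(0,1]$, the iterates $\chi_s^n(c)$ converge monotonically to $s/(1+s)$. By Dini's theorem, the convergence is uniform for bounded $s$. Taking $c'=1$ gives $u_t\le s/(1+s)+o(1)$ uniformly.

For the lower bound, fix $\epsilon>0$. Where $s<\epsilon$, it suffices that $u_t\ge0$. For the other frequencies, let $a_1=\rho+\epsilon/2$, and choose $\lambda\in(0,1)$ with $a_1\cos^2(\lambda/2)>\rho$. Let $v(x)=\alpha\cos(\lambda x)$ on $S=\{|x|\le\pi/(2\lambda)\}$, and let $v=0$ elsewhere.

On $S$ we have $J*v\ge\cos(\lambda/2)\,v$, and also $J*v>0$, including at the endpoints. Moreover,
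$$\varphi^{-1}(v)=\frac{\rho v^2}{1-(1-\rho)v^2}.$$
For small $\alpha>0$, (8) therefore gives $\Phi_{a_1}[v]>\varphi^{-1}(v)$ throughout $S$. By compactness, the difference is at least some $\delta>0$.

By (6) and induction, $u_t\ge\varphi^{-1}(v(\cdot-x_0))$ for all $t$, provided that $s(x/L)\ge\epsilon/2$ on $x_0+S$. Hence $u_t\ge\varphi^{-1}(\alpha)>0$ for all $t$ on a fixed neighbourhood of the frequencies with $s\ge\epsilon$. The comparison with $\chi_s^n$ now gives $u_t\ge s/(1+s)-o(1)$ uniformly at those frequencies. As $\epsilon$ is arbitrary, the first assertion follows from Theorem 4.1.

By the proof of Lemma A.3, the bootstrap risk equals
$$V\{(1-W)^2+q_a[\varphi(u_t)]\,W^2+o(1)\}.$$
Since $q_a[\varphi(u_t)]\to(s+\rho)\,\varphi\big(s/(1+s)\big)^2=s$ uniformly, the second assertion follows.

Finally, every constant $s\ge0$ is attained by the bivariate construction of Section 3, for suitable $P/M$ and $\eta$. Suppose that a continuous $\varphi$ gives consistency for all such $s$, along every sequence $t\to\infty$. Applying (6) to steps $t$ and $t+1$ shows that $u=s/(1+s)$ satisfies $u=h_{s+\rho}(\varphi(u))$. This forces $\varphi(u)^2=s/(s+\rho)$, which is the function in (3) on $[0,1)$. Continuity determines it at $u=1$. ∎
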